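# Sharp approximation lower bounds in $L^p$ norm, with applications to feed-forward neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a set of functions $F$ can be approximated in $L^p(\mu)$ norm by a set $G$ of given fat-shattering dimension or pseudo-dimension $P$. When $F$ is uniformly bounded and has metric entropy of order $\varepsilon^{-\alpha}$, Achour, Foucault, Gerchinovitz and Malgouyres bounded the error from below by a multiple of $(P\log^2P)^{-1/\alpha}$. The best general bound in use is $(P\log P)^{-1/\alpha}$. We prove the optimal bound $P^{-1/\alpha}$ for every convex $F$, uniformly bounded or not, as soon as $\alpha<p/(p-1)$. This threshold is exact: the logarithm is needed for some convex sets whenever $\alpha\ge p/(p-1)$, and for some non-convex sets for every $\alpha$. For arbitrary bounded $F$, we prove a fat-shattering bound that has both the optimal scale and a single logarithm. We then apply our results to classical function sets and to feed-forward networks.

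## 1 Introduction

A model with few degrees of freedom cannot approximate a large set of functions. For neural networks with unbounded weights, degrees of freedom are measured by combinatorial dimensions, whereas the size of the target set is measured by its metric entropy. Passing from one to the other usually costs logarithmic factors. This paper determines when that cost is real.

**Setting and related works.** Let $(\mathcal X,\mu)$ be a probability space, let $1\le p<\infty$, and write $\|\cdot\|$ for the $L^p(\mu)$ norm. For a set $F\subset L^p(\mu)$ and a set $G$ of measurable functions, put
$$\Delta(F,G)=\sup_{f\in F}\inf_{g\in G}\|f-g\|.$$
Let $M$ denote packing numbers. The main theorem of Achour et al. [AFGM22] says that, if $F$ is $[a,b]$-valued, every $\varepsilon>\Delta(F,G)$ satisfies
$$\log M(3\varepsilon,F)\le C\operatorname{fat}_{\varepsilon/32}(G)\,\log^2\frac{2(b-a)\operatorname{fat}_{\varepsilon/32}(G)}{\varepsilon}.\tag{1}$$
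When $\log M(\varepsilon,F)\gtrsim\varepsilon^{-\alpha}$ and $P=\operatorname{Pdim}(G)\ge2$, they deduce
$$\Delta(F,G)\gtrsim(P\log^2P)^{-1/\alpha}.\tag{2}$$

**Known improvements.** Haussler's packing bound [Hau95] turns (2) into $(P\log P)^{-1/\alpha}$. Recent lower bounds for networks rest on this estimate [YF26, MY26].

For (1), there are two incomparable refinements. The theorem of Mendelson and Vershynin [MV03] leaves a single logarithm, but loses an unspecified factor in the scale. Following [AMMSW26], Alon, Hanneke, Moran and Waknine [AHMW26] reach the optimal scale: they bound the empirical $L^2$ entropy of a $[-1,1]$-valued class at radius $\gamma+\tau$ by $C\operatorname{fat}_\gamma\log^3(e/\tau)$.

Lower bounds with no logarithmic loss are known for Sobolev and Besov balls [MR99, Dun01, Sie23]. They use explicit families of functions inside these balls. We know of no earlier result that derives such a bound from convexity and entropy alone.

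**Contributions and outline.** Let $p'=p/(p-1)\in(1,\infty]$. Section 2 contains two general inequalities.

- Theorem 1 replaces (1). It has the optimal scale and a single logarithm together, for every $p$.
- Theorem 2, our main result, concerns convex sets. If $F$ is convex with entropy of order $\varepsilon^{-\alpha}$ and $\alpha<p'$, it gives
$$\Delta(F,G)\gtrsim P^{-1/\alpha},$$
with no assumption on the range of $F$. This rate is attained for *every* such $F$.

Section 3 shows that neither convexity nor the condition $\alpha<p'$ can be dropped. Section 4 treats examples and neural networks. The remaining proofs are in the appendices.

**Further bibliographical remarks.** Clipping $G$ is taken from [AFGM22], and the change of measure by an envelope is standard [vdVW96, Theorem 2.6.7]. Localization by the pigeonhole principle, combined with Fano's inequality, is classical in statistics [YB99]. The use of partial binary classes for real-valued problems appears in [Lon01, AMMSW26, AHMW26].

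The new ingredient is the construction of a random envelope in Section 2.3. It combines averaging, as in Maurey's empirical method, with the direct-sum property of mutual information (see [BJKS04]) and a median.

**Definitions and notation.** Functions are real-valued, measurable and defined everywhere. The letter $C$ denotes constants that depend only on $p$, unless stated otherwise.

The packing number $M(\varepsilon,F)$ is the largest size of a subset of $F$ with pairwise distances greater than $\varepsilon$. The entropy $H(\varepsilon,F)$ is the logarithm of the least number of closed balls of radius $\varepsilon$, with arbitrary centers, that cover $F$. Thus
$$\log M(2\varepsilon,F)\le H(\varepsilon,F)\le\log M(\varepsilon,F).$$

For $\ell\le u$ in $L^p(\mu)$, the *bracket* $B=[\ell,u]$ is the set of functions lying between $\ell$ and $u$. Its *size* is $\|u-\ell\|$, and $\pi_Bg=\min(\max(g,\ell),u)$ is the clipping of $g$ to $B$. We write $H_{[\,]}(R,F)$ for the logarithm of the least number of brackets of size at most $R$ that cover $F$.

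Points $x_1,\dots,x_n$ are *$\gamma$-shattered* by $G$ if there are levels $r_i$ such that, for each $I\subset\{1,\dots,n\}$, some $g\in G$ has $g(x_i)\ge r_i+\gamma$ on $I$ and $g(x_i)\le r_i-\gamma$ off $I$. The largest such $n$ is $\operatorname{fat}_\gamma(G)$. Using $g(x_i)\ge r_i$ and $g(x_i)<r_i$ instead defines $\operatorname{Pdim}(G)\ge\operatorname{fat}_\gamma(G)$. The pseudo-dimensional width [MR99] is
$$\rho_n(F)=\inf\{\Delta(F,G):\operatorname{Pdim}(G)\le n\}.$$

## 2 Two general approximation lower bounds in $L^p(\mu)$ norm

### 2.1 Main results

**Theorem 1.** *For all $F$ and $G$, all $\gamma,R>0$ and all $0<\delta\le1/2$,*
$$H\bigl(\Delta(F,G)+(1+\delta)\gamma,\,F\bigr)\le H_{[\,]}(R,F)+C\operatorname{fat}_\gamma(G)\Bigl(\log\bigl(2+\tfrac R\gamma\bigr)+\log^2\tfrac1\delta\Bigr).\tag{3}$$

If $F$ is $[a,b]$-valued, the bracketing term vanishes for $R=b-a$. Taking $\gamma=\varepsilon/3$ and $\delta=1/2$ gives, for $\varepsilon\ge\Delta(F,G)$,
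$$\log M(3\varepsilon,F)\le C\operatorname{fat}_{\varepsilon/3}(G)\log\bigl(2+\tfrac{b-a}\varepsilon\bigr).$$
This implies (1). If $\log M(\varepsilon,F)\gtrsim\varepsilon^{-\alpha}$ and $\operatorname{Pdim}(G)\le n$, the display fails at $\varepsilon=c(n\log n)^{-1/\alpha}$ for small $c$. We recover the known bound
$$\rho_n(F)\gtrsim(n\log n)^{-1/\alpha}\qquad(n\ge2).\tag{4}$$

The logarithm in (3) is bounded when $R$ is comparable to $\gamma$. However, bracketing entropy can be much larger than entropy, and even infinite for a compact set. For convex sets, balls can replace brackets.

**Theorem 2.** *Let $F\subset L^p(\mu)$ be convex and let $G$ be arbitrary. For all $R\ge\varepsilon>0$ with $\Delta(F,G)\le\varepsilon$, and all integers $m\ge1$,*
$$\log M(78\varepsilon,F)\le H(R,F)+\frac6m\,H\bigl(m^{-1/p'}\varepsilon,F\bigr)+C\operatorname{fat}_\varepsilon(G)\log\frac{2mR}\varepsilon+\log4.\tag{5}$$

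For entropy of order $\varepsilon^{-\alpha}$, the second term has order $m^{\alpha/p'-1}\varepsilon^{-\alpha}$. It can be absorbed in the left-hand side exactly when $\alpha<p'$. This yields the next two corollaries, proved in Appendix A.

**Corollary 1.** *Let $\varphi(\varepsilon)=\varepsilon^{-\alpha}\log^\beta(1/\varepsilon)$ with $\alpha>0$ and $\beta\in\mathbb R$. Suppose that $H(\varepsilon,F)\asymp\varphi(\varepsilon)$ as $\varepsilon\to0$, and that one of the following holds:*

*(i) $F$ is convex and $\alpha<p'$;*

*(ii) $H_{[\,]}(\varepsilon,F)\lesssim\varphi(\varepsilon)$ as $\varepsilon\to0$.*

*Then there are $c,\varepsilon_1>0$ such that, for every $G$ and every $0<\varepsilon\le\varepsilon_1$,*
$$\Delta(F,G)\le\varepsilon\ \Longrightarrow\ \operatorname{fat}_\varepsilon(G)\ge c\,\varphi(\varepsilon).$$
*Moreover $\rho_n(F)\asymp n^{-1/\alpha}\log^{\beta/\alpha}n$. In particular, for $\beta=0$,*
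$$\Delta(F,G)\ge\min\bigl\{\varepsilon_1,\ c^{1/\alpha}\operatorname{Pdim}(G)^{-1/\alpha}\bigr\}.$$

For $p=1$, condition (i) is just convexity. With no assumption on the entropy, we obtain an analogue of Carl's inequality [Car81].

**Corollary 2.** *Let $F$ be convex and $0<\alpha<p'$. Then*
$$\sup_{\varepsilon>0}\ \varepsilon^\alpha\log M(\varepsilon,F)\le C_{p,\alpha}\ \sup_{n\ge0}\ (n+1)\rho_n(F)^\alpha.$$
*If the right-hand side is finite, the inequality also holds with $\limsup_{\varepsilon\to0}$ and $\limsup_{n\to\infty}$ in place of the suprema.*

So under the one-sided hypotheses of (2), a convex $F$ with $\alpha<p'$ has $\rho_n(F)\gtrsim n^{-1/\alpha}$ for infinitely many $n$.

### 2.2 Proof of Theorem 1

We begin with three elementary facts.

**Lemma 1.** *Let $B=[\ell,u]$ be a bracket.*

*(a) $|\pi_Bf-\pi_Bg|\le|f-g|$ pointwise, and $\operatorname{fat}_\gamma(\pi_BG)\le\operatorname{fat}_\gamma(G)$.*

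*(b) If $z,w$ are functions and $w\ge R>0$, then $\operatorname{fat}_t((G-z)/w)\le\operatorname{fat}_{Rt}(G)$.*

*(c) If every finite subset of $A\subset B$ is covered by $N$ balls of radius $r$, then so is $A$.*

*Proof.* (a) Clipping is 1-Lipschitz. If $x$ belongs to a set that is $\gamma$-shattered by $\pi_BG$, its level $r$ satisfies $\ell(x)<r<u(x)$. Hence $\pi_Bg(x)\ge r+\gamma$ implies $g(x)\ge r+\gamma$, and symmetrically.

(b) Replace each level $r_i$ by $z(x_i)+w(x_i)r_i$.

(c) By (a), centers can be taken in $B$. The bracket $B$ is weakly compact, by reflexivity if $p>1$ and by the Dunford–Pettis theorem if $p=1$. For $g\in A$, the sets $\{(z_i)\in B^N:\min_i\|g-z_i\|\le r\}$ are weakly closed and have the finite intersection property. They therefore have a common point. ∎

We use two known results.

**Proposition 1** ([MV03], Theorem 1 and the remark extending it to $L^q$). *For $1\le q<\infty$ there are $C_q>0$ and $c_q\in(0,1]$ with the following property. For any probability measure and any $t>0$, a finite set $A$ of $[0,1]$-valued functions is covered by at most $\exp\bigl(C_q\operatorname{fat}_{c_qt}(A)\log(2+1/t)\bigr)$ balls of radius $t$ in $L^q$.*

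A *partial class* is a set of maps with values in $\{0,1,*\}$. Its VC dimension is the largest size of a set on which it realizes all $\{0,1\}$-patterns. A binary map $y$ *errs* on $h$ at $z$ if $h(z)\ne*$ and $y(z)\ne h(z)$.

**Proposition 2** ([AHMW26], Theorem 2.4). *Let $\mathcal H$ be a finite partial class of VC dimension at most $D$ on a probability space $(\mathcal Z,Q)$, and let $0<\tau\le1/2$. There is a set of at most $\exp(CD\log^2(1/\tau))$ binary maps such that, for each $h\in\mathcal H$, one of them errs on $h$ with $Q$-probability at most $\tau$.*

It is stated there for uniform measures on finite sets, so we include a proof in Appendix B. We apply it to all thresholds at once.

**Lemma 2.** *If $A$ lies in a bracket of size at most $R$, then for all $\gamma,\tau>0$,*
$$H(\gamma+\tau,A)\le C\operatorname{fat}_\gamma(A)\log^2(2+R/\tau).$$

*Proof.* By Lemma 1(c), we may assume that $A$ is finite. Let $[\ell,u]$ be the bracket and $v=u-\ell$. We may assume $\|v\|>0$. Equip $\mathcal Z=\{(x,t):\ell(x)\le t\le u(x)\}$ with the probability measure
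$$Q(dx,dt)=\|v\|^{-p}\,v(x)^{p-1}\mu(dx)\,dt.$$
For $g\in A$, let $h_g(x,t)$ be $1$ if $g(x)\ge t+\gamma$, be $0$ if $g(x)\le t-\gamma$, and be $*$ otherwise.

A shattered set cannot contain both $(x,t)$ and $(x,t')$ with $t<t'$, because the pattern $(0,1)$ is impossible. So this partial class has VC dimension at most $\operatorname{fat}_\gamma(A)$.

Apply Proposition 2 with accuracy $\min\{1/2,(\tau/R)^p\}$. To each resulting map $y$ associate
$$z_y(x)=\ell(x)+\int_{\ell(x)}^{u(x)}y(x,t)\,dt.$$
Given $g$, take the map $y$ that serves $h_g$. Let $e(x)\le v(x)$ be the Lebesgue measure of the set of $t$ such that $y$ errs at $(x,t)$. Then
$$z_y-\ell\ge g-\gamma-\ell-e,\qquad u-z_y\ge u-g-\gamma-e,$$
so $|z_y-g|\le\gamma+e$. Finally, $\|e\|^p\le\int e\,v^{p-1}d\mu\le(\tau/R)^p\|v\|^p\le\tau^p$. ∎

*Proof of Theorem 1.* We may assume that $\Delta=\Delta(F,G)$, $D=\operatorname{fat}_\gamma(G)$ and $H_{[\,]}(R,F)$ are finite. Fix a bracket $B=[\ell,u]$ of size at most $R$. Every $f\in F\cap B$ is within $\Delta+\delta\gamma/3$ of an element of $\pi_BG$. By Lemma 1(c), it suffices to prove that every finite $A\subset\pi_BG$ satisfies
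$$H\bigl(\gamma+\tfrac23\delta\gamma,A\bigr)\le CD\bigl(\log(2+R/\gamma)+\log^2(1/\delta)\bigr).\tag{6}$$

**Part 1: a coarse cover in a stronger norm.** Let $w=u-\ell+R$, so that $w\ge R$ and $\|w\|\le2R$. Put
$$d\tilde\mu=\|w\|^{-p}w^p\,d\mu,\qquad\tilde g=(g-\ell)/w,\qquad c=c_{2p},\qquad t=\gamma/(cR).$$
The functions $\tilde g$, $g\in A$, are $[0,1]$-valued. By Lemma 1, their fat-shattering dimension at scale $ct$ is at most $D$. Proposition 1 covers them by at most $\exp(CD\log(2+R/\gamma))$ balls of radius $t$ in $L^{2p}(\tilde\mu)$.

**Part 2: refining each ball.** Let $z$ be one of the centers. Set
$$\lambda=\frac{6Rt^2}{\delta\gamma},\qquad B'=[\ell+w(z-\lambda),\ \ell+w(z+\lambda)].$$
Pointwise,
$$|g-\pi_{B'}g|=w(|\tilde g-z|-\lambda)_+\le w|\tilde g-z|^2/\lambda.$$
If $\tilde g$ lies in the ball around $z$, it follows that $\|g-\pi_{B'}g\|\le\|w\|t^2/\lambda\le\delta\gamma/3$.

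The size of $B'$ is at most $4R\lambda=24\gamma/(c^2\delta)$. Lemma 2 with $\tau=\delta\gamma/3$ therefore gives
$$H(\gamma+\delta\gamma/3,\pi_{B'}A)\le CD\log^2(1/\delta).$$
The union of these covers over all centers $z$ proves (6). ∎

### 2.3 Proof of Theorem 2

We draw $f$ at random from a local packing of $F$. We then build a small bracket that nearly contains $f$, but reveals little information about it. Theorem 1 bounds the number of candidates left once the bracket is known.

We may assume that the right-hand side of (5) is finite. Put $\eta=m^{-1/p'}\varepsilon$, so that $(m\eta)^p=m\varepsilon^p$.

**Part 1: localization.** Let $\mathcal P_0$ be a nonempty finite $78\varepsilon$-packing of $F$. Some ball of radius $R$ contains a nonempty subset $\mathcal P\subset\mathcal P_0$ with
$$\log|\mathcal P|\ge\log|\mathcal P_0|-H(R,F).\tag{7}$$
Subtract its center from all functions of $F$ and $G$. This changes no quantity in (5), and now all elements of $\mathcal P$ have norm at most $R$.

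Fix a map $q$ on $F$ that takes at most $e^{H(\eta,F)}$ values and satisfies $\|q(h)-h\|\le\eta$ for all $h\in F$.

**Part 2: three observations.** Let $f$ and $f_{k,i}$, for $1\le k\le3$ and $2\le i\le m$, be independent and uniform on $\mathcal P$. Set $f_{k,1}=f$. Since $F$ is convex, we can define
$$Z_k=m\,q\Bigl(\frac1m\sum_{i=1}^mf_{k,i}\Bigr),\qquad Z=(Z_1,Z_2,Z_3).$$
All these random functions take finitely many values.

For fixed $k$, the $f_{k,i}$ are independent. Their mutual informations with $Z_k$ therefore satisfy
$$\sum_{i=1}^mI(f_{k,i};Z_k)\le I\bigl((f_{k,i})_{i\le m};Z_k\bigr)\le H(\eta,F).$$
The $m$ terms on the left are equal by symmetry. The $Z_k$ are independent given $f$, so
$$I(f;Z)\le\sum_{k=1}^3I(f;Z_k)\le\frac3mH(\eta,F).\tag{8}$$

**Part 3: a random bracket.** Write $Z_k=f+\xi_k+\zeta_k$, where $\xi_k=\sum_{i\ge2}f_{k,i}$. The term $\xi_k$ is independent of $f$, and $\|\xi_k\|\le mR$. The rounding error $\zeta_k$ is a symmetric function of $f_{k,1},\dots,f_{k,m}$, and $\|\zeta_k\|^p\le m\varepsilon^p$. Define a deterministic function $v\ge0$ by
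$$v(x)^p=\mathbb E|\xi_1(x)|^p+\mathbb E|\zeta_1(x)|^p.$$
Then $\|v\|^p\le2(mR)^p$. Let $\hat f$ be the pointwise median of $Z_1,Z_2,Z_3$.

Fix $x\in\mathcal X$ and $t>0$, and put
$$r=\mathbb P(|\xi_1(x)|>t),\qquad s=\mathbb P(|\zeta_1(x)|>t),\qquad S_i=\mathbb P(|\zeta_1(x)|>t\mid f_{1,i}).$$
Markov's inequality gives $r+s\le(v(x)/t)^p$.

The variable $S_i-s$ is the orthogonal projection of $\mathbf 1\{|\zeta_1(x)|>t\}$ onto the centered functions of $f_{1,i}$. These $m$ subspaces are mutually orthogonal, and the $S_i$ have the same law by symmetry. Bessel's inequality gives
$$\operatorname{Var}(S_1)\le s/m.$$

If $|\hat f(x)-f(x)|>2t$, then $|Z_k(x)-f(x)|>2t$ for at least two values of $k$. Given $f$, these three events are independent, and each has probability at most $r+S_1$. Hence
$$\mathbb P\bigl(|\hat f(x)-f(x)|>2t\bigr)\le3\,\mathbb E(r+S_1)^2\le3\Bigl(\frac{v(x)}t\Bigr)^{2p}+\frac3m\,\mathbb P(|\zeta_1(x)|>t).\tag{9}$$

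Let $\lambda=mR/\varepsilon$ and
$$B=[\hat f-2\lambda v,\ \hat f+2\lambda v].$$
This bracket is a function of $Z$, and its size is at most $8m^2R^2/\varepsilon$. We have $|f-\pi_Bf|=(|\hat f-f|-2\lambda v)_+$. If $v(x)>0$, then (9) gives
$$\begin{aligned}\mathbb E|f(x)-\pi_Bf(x)|^p&\le2^p\int_{\lambda v(x)}^\infty pt^{p-1}\,\mathbb P\bigl(|\hat f(x)-f(x)|>2t\bigr)\,dt\\&\le3\cdot2^p\Bigl(\frac{v(x)^p}{\lambda^p}+\frac{\mathbb E|\zeta_1(x)|^p}m\Bigr).\end{aligned}$$
If $v(x)=0$, then $\hat f(x)=f(x)$ almost surely and the bound is trivial. Integrating in $x$ yields $\mathbb E\|f-\pi_Bf\|^p\le9(2\varepsilon)^p$. By Markov's inequality, the event
$$\mathcal E=\{\|f-\pi_Bf\|\le36\varepsilon\}$$
has probability at least $1/2$.

**Part 4: counting the remaining candidates.** Fix a value of $Z$. By Lemma 1(a), $\Delta(\pi_BF,\pi_BG)\le\varepsilon$ and $\operatorname{fat}_\varepsilon(\pi_BG)\le\operatorname{fat}_\varepsilon(G)$. Apply Theorem 1 to this pair, with the single bracket $B$, $\gamma=\varepsilon$ and $\delta=1/2$. We get
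$$H(3\varepsilon,\pi_BF)\le\Lambda:=C\operatorname{fat}_\varepsilon(G)\log(2mR/\varepsilon).$$
On $\mathcal E$, the function $f$ is within $39\varepsilon$ of a center of this cover. A ball of radius $39\varepsilon$ contains at most one element of $\mathcal P$. So on $\mathcal E$, the function $f$ belongs to a list of at most $e^\Lambda$ functions determined by $Z$.

Write $\operatorname{Ent}$ for Shannon entropy. Conditioning on $\mathbf 1_{\mathcal E}$ gives
$$\operatorname{Ent}(f\mid Z)\le\log2+\Lambda+\tfrac12\log|\mathcal P|.$$
Since $\log|\mathcal P|=I(f;Z)+\operatorname{Ent}(f\mid Z)$, inequality (8) implies
$$\log|\mathcal P|\le\frac6mH(\eta,F)+2\Lambda+\log4.$$
Combining this with (7) and taking the supremum over $\mathcal P_0$ proves (5). ∎

## 3 Optimality of the lower bounds

### 3.1 Warmup: the scale in Theorem 1

Let $\mu$ be Lebesgue measure on $[0,1]$, and let $\Delta\ge0$ and $0<\gamma'<\gamma$. Let $G$ and $F$ consist of all functions bounded in absolute value by $\gamma'$ and by $\Delta+\gamma'$, respectively. Then $\Delta(F,G)=\Delta$ and $\operatorname{fat}_\gamma(G)=0$, so the right-hand side of (3) vanishes for large $R$.

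For the Rademacher functions $r_k$ and any $z\in L^p$,
$$\|(\Delta+\gamma')r_k-z\|\ge\Delta+\gamma'-\int zr_k\,d\mu\ \longrightarrow\ \Delta+\gamma'.$$
Hence $H(r,F)=\infty$ for every $r<\Delta+\gamma'$. Neither $\Delta(F,G)$ nor $\gamma$ can have a coefficient smaller than $1$ in (3).

### 3.2 Convexity and the threshold $\alpha<p'$

Fix $\alpha>0$ and $s\in(\alpha/(\alpha+p),1)$. On $\mathcal X=\{1,2,\dots\}$, put
$$\omega_j=j^{-s}\log(ej),\qquad\mu(\{j\})=\kappa\,\omega_j\,j^{-sp/\alpha}.$$
The series converges by the choice of $s$, and the normalizing constant satisfies $\kappa\le1$. Define the convex set
$$F_1=\Bigl\{f:\mathcal X\to[0,1]\ :\ \sum_j\omega_jf(j)\le1\Bigr\},$$
and let $F_0$ be the set of its $\{0,1\}$-valued elements.

**Proposition 3.** *Let $F=F_0$ with $\alpha>0$ arbitrary, or let $F=F_1$ with $\alpha\ge p'$. Then*
$$H(\varepsilon,F)\asymp\varepsilon^{-\alpha}\qquad\text{and}\qquad\rho_n(F)\asymp(n\log n)^{-1/\alpha}.$$

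*Proof.* **Upper bounds.** Let $T\ge1$, $\varepsilon=T^{-1/\alpha}$ and $\theta_j=j^s/T$. Note that $\mu(\{j\})\le\varepsilon^p\omega_j\theta_j^{-p/\alpha}$. For $f\in F$, define integers $k_j\ge0$ and a function $g$ as follows.

- If $\theta_j>1$, let $k_j=g(j)=0$.
- If $\theta_j\le1$ and $F=F_0$, let $k_j=g(j)=f(j)$.
- If $\theta_j\le1$ and $F=F_1$, let $k_j=\lfloor f(j)/\theta_j\rfloor$ and $g(j)=k_j\theta_j$.

In all three cases,
$$\mu(\{j\})\,|f(j)-g(j)|^p\le\varepsilon^p\omega_jf(j).$$
In the third case this uses $|f(j)-g(j)|^p\le\theta_j^{p-1}f(j)$ and $p-1\ge p/\alpha$. Summing over $j$ gives $\|f-g\|\le\varepsilon$.

In all three cases we also have $k_j\theta_j\le f(j)$, so
$$\sum_jk_j\log(ej)\le T.\tag{10}$$
The sequence $(k_j)$ determines $g$. The number of sequences satisfying (10) is at most
$$e^{2T}\prod_{j\ge1}\sum_{k\ge0}(ej)^{-2k}\le2e^{2T}.$$
Thus $H(\varepsilon,F)\le2\varepsilon^{-\alpha}+\log2$.

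If $g$ has $r$ nonzero values, then (10) gives $T\ge\log(e^rr!)\ge r\log r$. For $T=n\log n$ with $n\ge2$, this forces $r\le n$. Nonnegative functions with at most $n$ nonzero values form a class of pseudo-dimension at most $n$: all shattering levels must be positive, and one function must reach all of them. Hence $\rho_n(F)\le(n\log n)^{-1/\alpha}$.

**Lower bounds.** For a large integer $N$, let $r=\lfloor N^s/\log(2eN)\rfloor$ and $k=\lfloor N/r\rfloor\ge N^{1-s}$. Take $r$ disjoint groups of $k$ integers in $(N,2N]$. Choosing one point in each group gives an indicator function in $F_0$.

Each choice agrees in at least half of the groups with at most $2^rk^{r/2}$ choices. A greedy selection therefore gives at least $(k/4)^{r/2}$ choices that differ pairwise in more than $r/2$ groups. The logarithm of their number is $\gtrsim N^s$. The $p$-th powers of their mutual distances are
$$\gtrsim r\,N^{-s-sp/\alpha}\log N\gtrsim N^{-sp/\alpha}.$$
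Hence $H(\varepsilon,F)\ge\log M(2\varepsilon,F_0)\gtrsim\varepsilon^{-\alpha}$. The lower bound on $\rho_n(F)$ follows from (4). ∎

Together with Corollary 1, this shows that **the rate $n^{-1/\alpha}$ holds for all convex sets with entropy of order $\varepsilon^{-\alpha}$ if and only if $\alpha<p'$.** It also shows that (4) is best possible under the hypotheses of [AFGM22], for every $p$ and $\alpha$.

## 4 Approximation of classical sets, and feed-forward neural networks

### 4.1 Widths of classical sets

Corollary 1 converts known entropy estimates into sharp widths, with no construction specific to the set. Here $\mu$ is normalized Lebesgue measure.

**Variation balls.** On the unit ball of $\mathbb R^d$, $d\ge2$, let $F$ be the closed symmetric convex hull of the $\mathrm{ReLU}^k$ ridge dictionary of [SX24]. That paper shows that its $L^2$ entropy has order $\varepsilon^{-\alpha}$, with $\alpha=2d/(d+2k+1)<2$. By (i),
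$$\rho_n(F)\asymp n^{-\frac12-\frac{2k+1}{2d}}\quad\text{in }L^2.$$

**Convex functions.** The convex functions from $[0,1]^d$ to $[-1,1]$ have entropy of order $\varepsilon^{-d/2}$ in every $L^p$, $p<\infty$ [GS13]. Case (i) with $p=1$ gives a lower bound that is valid for every $p$, and nets give the upper bound. Thus $\rho_n\asymp n^{-2/d}$. The same argument removes the restriction $\alpha<p'$ for any convex set whose $L^1$ and $L^p$ entropies both have order $\varphi(\varepsilon)$.

**Monotonic functions.** Let $d\ge2$ and $p\ne d/(d-1)$. The non-decreasing functions from $[0,1]^d$ to $[0,1]$ have entropy and bracketing entropy of order $\varepsilon^{-\alpha}$, with $\alpha=\max\{d,(d-1)p\}$ [GW07]. By (ii), $\rho_n\asymp n^{-1/\alpha}$.

### 4.2 Lower bounds for networks

Let $\mathcal X\subset\mathbb R^d$. Consider a feed-forward architecture $\mathcal A$ with $W\ge2$ weights (biases included), $U$ non-input neurons, depth $L$ and a linear output. Skip connections are allowed. Let $G_{\mathcal A}$ be the set of functions it represents.

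Corollary 1 applies to any activation with a known pseudo-dimension bound. For the sigmoid, $\operatorname{Pdim}(G_{\mathcal A})\lesssim W^2U^2$ [KM97], so the error is $\gtrsim(WU)^{-2/\alpha}$ when $\beta=0$.

For piecewise-polynomial activations, the growth function is small enough that convexity is not needed. The next statement sharpens [AFGM22, Corollary 1] under the same hypotheses. Its proof, in Appendix C, uses only classical tools.

**Proposition 4.** *Let $F$ be $[a,b]$-valued, with $\log M(\varepsilon,F)\ge c_0\varepsilon^{-\alpha}$ for $\varepsilon\le\varepsilon_0$. Let the activation be piecewise polynomial with $K\ge2$ pieces and degree at most $\nu$. Then $\Delta(F,G_{\mathcal A})\ge cV^{-1/\alpha}$, where $c>0$ does not depend on $\mathcal A$ and*
$$V=\begin{cases}W\log W&\text{if }\nu=0,\\W\min\{L\log W,\,U\}&\text{if }\nu=1,\\W\min\{L^2+L\log W,\,U\}&\text{if }\nu\ge2.\end{cases}$$

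The corresponding quantities in [AFGM22] are $W\log^3W$, $WL\log^3W$ and $W^2\log^2W$. For ReLU networks and Hölder balls, Proposition 4 matches the upper bound of [Sie23] at fixed width. For smoothness at most one, it also matches that of [SYZ22] when the depth is at most polynomial in the width.

## 5 Conclusion and open questions

Below the threshold $\alpha=p'$, a convex set with entropy of order $\varepsilon^{-\alpha}$ is approximated by classes of pseudo-dimension $n$ no better, up to constants, than by $2^n$ well-chosen functions. At or above the threshold, or without convexity, a factor $\log^{1/\alpha}n$ can be gained. For uniformly bounded sets, no more can be gained.

Two questions remain. We do not know whether the term $\log^2(1/\delta)$ in Theorem 1 is necessary. We also do not know whether the term $L^2$ in Proposition 4 is sharp, which reflects a gap in the known VC bounds [BHLM19].

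## Appendix A. Proofs of the corollaries

**Proof of Corollary 1.** Let $c_0\varphi\le H(\cdot,F)\le C_0\varphi$ near $0$. Note that $\varphi(t\varepsilon)/\varphi(\varepsilon)\to t^{-\alpha}$ as $\varepsilon\to0$, for each $t>0$.

In case (i), fix $r\ge1$ and $m$ such that
$$C_0\bigl(r^{-\alpha}+6m^{\alpha/p'-1}\bigr)\le\tfrac12c_0\,78^{-\alpha}.$$
Apply (5) with $R=r\varepsilon$. For $\varepsilon$ below a threshold that does not depend on $G$, we get
$$C\log(2mr)\operatorname{fat}_\varepsilon(G)\ge\tfrac14c_0\,78^{-\alpha}\varphi(\varepsilon).$$

In case (ii), Theorem 1 gives
$$H(3\varepsilon,F)\le H_{[\,]}(r\varepsilon,F)+C\operatorname{fat}_\varepsilon(G)\log(2+r).$$
For a large fixed $r$ and small $\varepsilon$, the bracketing term is at most half of the left-hand side. This proves the implication in both cases.

For large $n$, choose $\varepsilon\le\varepsilon_1$ with $c\varphi(\varepsilon)=2n$. Then $\rho_n(F)\ge\varepsilon$. Conversely, a set of at most $2^n$ functions has pseudo-dimension at most $n$, so $\rho_n(F)\le\varepsilon'$ when $\varepsilon'$ is small and $C_0\varphi(\varepsilon')=n\log2$. Both $\varepsilon$ and $\varepsilon'$ have order $n^{-1/\alpha}\log^{\beta/\alpha}n$. ∎

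**Proof of Corollary 2.** Suppose that $A=\sup_n(n+1)\rho_n(F)^\alpha$ is finite. A class of pseudo-dimension $0$ is a single function, so $F$ has diameter at most $2A^{1/\alpha}$. For $\varepsilon>0$, the integer $n=\lfloor A\varepsilon^{-\alpha}\rfloor$ satisfies $\rho_n(F)<\varepsilon$. Hence some $G$ has $\Delta(F,G)\le\varepsilon$ and $\operatorname{fat}_\varepsilon(G)\le A\varepsilon^{-\alpha}$.

Let $F'$ be the convex hull of a finite subset of $F$. It is bounded and finite-dimensional, so $\Theta=\sup_\varepsilon\varepsilon^\alpha\log M(\varepsilon,F')$ is finite. Fix $r\ge1$ and $m$ with $r^{-\alpha}+6m^{\alpha/p'-1}\le78^{-\alpha}/2$. Theorem 2 for $F'$, with $R=r\varepsilon$, gives
$$\varepsilon^\alpha\log M(78\varepsilon,F')\le\tfrac12\,78^{-\alpha}\Theta+CA\log(2mr)+\varepsilon^\alpha\log4.$$
The left-hand side vanishes when $\varepsilon^\alpha>A$. Taking the supremum over the other $\varepsilon$ yields $\Theta\le C_{p,\alpha}A$. Every finite packing of $F$ lies in some $F'$, which proves the first claim.

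For the second claim, let $A'>\limsup_n(n+1)\rho_n(F)^\alpha$. For small $\varepsilon$, we can take $\operatorname{fat}_\varepsilon(G)\le A'\varepsilon^{-\alpha}$. The quantity $\Theta'=\limsup_{\varepsilon\to0}\varepsilon^\alpha\log M(\varepsilon,F)$ is finite by the first claim. Applying Theorem 2 to $F$ and letting $\varepsilon\to0$ gives
$$78^{-\alpha}\Theta'\le\tfrac12\,78^{-\alpha}\Theta'+CA'\log(2mr).\qquad∎$$

## Appendix B. Proof of Proposition 2

As in [AHMW26], we build a fractional cover from a learning rule and then round it.

Since $\mathcal H$ is finite, we may merge points with identical labels and assume that $\mathcal Z$ is finite. If $D=0$, no point receives both labels, and one map suffices. Let $D\ge1$. We discard every $h$ with $Q(h\ne*)\le\tau$, since any map serves it. Write $\operatorname{err}_h(y)$ for the $Q$-probability that $y$ errs on $h$.

**A weak random guess.** Let $k=32D$. Apply the one-inclusion rule of [HLW94] to the members of $\mathcal H$ that are defined at the $k$ sample points and at the test point (see [Lon01, AHHM21]). This maps labelled samples to binary maps. For each $h\in\mathcal H$ and each distribution $Q'$ on $\{h\ne*\}$, an i.i.d. $Q'$-sample labelled by $h$ gives expected $Q'$-error at most $2D/(k+1)\le1/16$. The error is thus at most $1/8$ with probability at least $1/2$.

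Extend the rule arbitrarily to all labelled samples. Feed it $k$ independent points of law $Q$ with uniformly random labels. If $Q'\le\Gamma Q$, the resulting random map has $Q'$-error at most $1/8$ with probability at least $(2\Gamma)^{-k}/2$.

**Boosting.** Let $T=\lceil3\log(1/\tau)\rceil$. Draw $T$ such maps $y_1,\dots,y_T$ independently, and let $y$ be their majority vote. The law of $y$ does not depend on $h$.

Fix $h$. Let $Q_j$ be the probability measure proportional to
$$\mathbf 1\{h\ne*\}\;4^{\#\{i<j\,:\,y_i\ne h\}}\;Q.$$
Then $Q_j\le(4^T/\tau)Q$. So with probability at least
$$\theta=\bigl(\tfrac12(2\cdot4^T/\tau)^{-k}\bigr)^T\ge e^{-CD\log^2(1/\tau)},$$
each $y_j$ has $Q_j$-error at most $1/8$. In that event the unnormalized mass grows by a factor at most $11/8$ per round. Each point where $y$ errs ends with weight at least $2^T$. Hence $\operatorname{err}_h(y)\le(11/16)^T\le\tau$.

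**Rounding.** Put $\psi_h=(2\tau-\operatorname{err}_h)_+$, so that $\mathbb E\psi_h(y)\ge\tau\theta$. Take independent copies $y^1,\dots,y^n$ of $y$ and independent random signs $\sigma_i$. Symmetrization and contraction give
$$\mathbb E\max_h\Bigl(\mathbb E\psi_h(y)-\frac1n\sum_i\psi_h(y^i)\Bigr)\le\frac2n\,\mathbb E\max_h\sum_i\sigma_i\operatorname{err}_h(y^i).$$
The right-hand side is at most
$$\frac2n\int\Bigl(\mathbb E\Bigl|\sum_i\sigma_iy^i\Bigr|+\mathbb E\Bigl|\sum_i\sigma_i(1-y^i)\Bigr|\Bigr)dQ\le\frac4{\sqrt n}.$$
For $n>16/(\tau\theta)^2$, some realization therefore has $\min_i\operatorname{err}_h(y^i)<2\tau$ for every $h$. Replacing $\tau$ by $\tau/2$ finishes the proof. ∎

## Appendix C. Proof of Proposition 4

Implicit constants here may depend on $p,\alpha,c_0,b-a,d,K$ and $\nu$. We have $L\le U\le W\le U(U+d)$. Hence $\log W\lesssim U$ and $V\le W^2$.

**The growth function.** Let $\Pi(k)$ be the largest number of patterns $(\mathbf 1\{g(x_i)>r_i\})_{i\le k}$, $g\in G_{\mathcal A}$, over all choices of $k$ pairs $(x_i,r_i)$. We claim that
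$$\log\Pi(k)\lesssim V\,\frac{\log k}{\log W}\qquad\text{for }k\ge(W+1)^2.\tag{11}$$

Add the level $r$ as an input connected to the output neuron. The growth function bound of [BHLM19, Theorem 7] gives
$$\Pi(k)\le\bigl(4ek(K-1)(1+(L-1)\nu^{L-1})\bigr)^{\bar L(W+1)},$$
where $\bar L=1$ if $\nu=0$ and $\bar L\le L$ otherwise. This proves (11) unless $V=WU$.

For that case we follow [GJ95]. Fix an input and assign a piece of the activation to each hidden neuron. All pre-activations then become polynomials in the weights, of degree at most $(\nu+1)^L$. Subtract the breakpoints from them, or the level $r_i$ in the case of the output. Over all inputs and assignments, this gives at most $kK^{U+1}U$ polynomials, whose signs in $\{-,0,+\}$ determine the pattern.

By Warren's bound, in the form given in [GJ95], $N\ge W$ polynomials of degree at most $q$ in $W$ variables have at most $(8eqN/W)^W$ sign vectors. Thus $\log\Pi(k)\lesssim W(U+\log k)$, and (11) follows.

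**Sampling.** We use Dudley's argument [Dud78]. Let $\varepsilon=(tV)^{-1/\alpha}$, with $t\ge2$ large enough that $3\varepsilon\le\varepsilon_0$. Suppose that $\Delta(F,G_{\mathcal A})<\varepsilon$. Approximating a $3\varepsilon$-packing of $F$ gives $n=\lceil\exp(c_03^{-\alpha}tV)\rceil$ networks whose clippings to $[a,b]$ are more than $\varepsilon$ apart.

Draw $x$ from $\mu$ and, independently, $r$ uniformly from $(a,b)$. Two such clippings $g,g'$ satisfy $\mathbf 1\{g(x)>r\}\ne\mathbf 1\{g'(x)>r\}$ with probability
$$\frac{\|g-g'\|_{L^1(\mu)}}{b-a}\ge\Bigl(\frac\varepsilon{b-a}\Bigr)^p.$$
Clipping does not change these indicators. By a union bound, $\Pi(k)\ge n$ for
$$k=\max\bigl\{(W+1)^2,\ \lceil2((b-a)/\varepsilon)^p\log n\rceil\bigr\}.$$
Since $\log k\lesssim\log(tW)$, inequality (11) gives $tV\lesssim V\log t$. This is false for a sufficiently large constant $t$. ∎
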